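# A (k/4 + o(k))-Approximation for Multi-Objective Multi-Budget k-Dimensional Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study matchings in hypergraphs with edges of size at most $k$ under several objectives and several budgets, a problem proposed by Bansal, Eliáš and Khan in their work on vector bin packing. Fix $k$, any constant number of monotone submodular objectives, and any constant number of linear budgets. We give a deterministic polynomial-time algorithm that, on every feasible instance, respects all budgets and meets all demands within a factor $k/4+O(k^{4/5})$. By a known hardness result, the constant $1/4$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This constant was recently attained for one linear objective. For one submodular objective, even without budgets, the best previous ratio was about $k/2$. For linear objectives we also obtain ratios suited to small $k$, namely $(k+1)/2+\varepsilon$ for every $k\ge3$ and $1.79+\varepsilon$ for $k=3$.

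## 1 Introduction

We consider the *multi-objective multi-budget $k$-set packing problem* ($k$-MOMB). The input is a hypergraph whose $n$ edges are nonempty sets of at most $k$ vertices. A *matching* is a set of pairwise disjoint edges. We are also given

- objectives $f_1,\dots,f_q$, which are monotone submodular functions on sets of edges with $f_i(\emptyset)=0$, and demands $D_1,\dots,D_q$;
- nonnegative linear cost functions $g_1,\dots,g_r$, and budgets $B_1,\dots,B_r$.

The instance is *feasible* if some matching $O$ has $f_i(O)\ge D_i$ and $g_j(O)\le B_j$ for all $i,j$. An *$\alpha$-approximation algorithm* either returns a matching $S$ with $f_i(S)\ge D_i/\alpha$ and $g_j(S)\le B_j$ for all $i,j$, or correctly reports infeasibility. The $k$-partite case is $k$-dimensional matching. Throughout, $k,q,r$ are constants, and the objectives are given by value oracles whose answers are rationals of polynomial length.

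For $k=2$ and linear objectives, Chekuri, Vondrák and Zenklusen [5] gave a randomized approximation scheme. Bansal, Eliáš and Khan [2] used it in vector bin packing, to form bins holding two unrounded items while taking a prescribed number of items from each size class. Kulik, Mnich and Shachnai [12] later identified a flaw in the Round & Approx analysis of [2], and also used matchings in their own algorithm. Bins with more unrounded items lead to hypergraphs, and [2] closes by proposing a multi-objective multi-budget theorem for $k>2$.

The method for graphs does not extend directly. Two graph matchings differ by paths and cycles, which can be cut cheaply into short pieces and recombined. Two hypergraph matchings can intersect in an expander, where no such cuts exist.

**Previous Results:** For one linear objective, Berman [3] obtained ratio $(k+1)/2+\varepsilon$ by local search on squared weights. Thiery and Ward [16] used larger exchanges to reach $1.786$ for $k=3$. For unit weights, Cygan [7] obtained $(k+1)/3+\varepsilon$.

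Recently, Hajiaghayi and Mittal [11] determined the leading constant for one linear objective. Their ratios are $k/4+O(\sqrt k)$ for unit weights and $k/4+O(k/\log k)$ for general weights. They also proved that, for every $\varepsilon>0$ and all large $k$, unweighted $k$-dimensional matching has no $k/(4+\varepsilon)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$ [11, Theorem 1.5]. See also [19]. For $k=3$ and one linear objective, [11] reports a recent ratio of $3/2+\varepsilon$.

For one monotone submodular objective, greedy has ratio $k+1$ [9]. Local search gives $k+\varepsilon$ [8] and $(k+3)/2+\varepsilon$ [17]. Singer and Thiery [15] recently obtained $k/2+o(k)$ under more general matroid constraints.

One budget can be added to one linear objective at an additive loss of about $1$ in the ratio [13]. For one submodular objective with budgets, the guarantees in [1, 6, 14] are all at least $k$. We know of no earlier result that carries even the constant $1/2$ over to several objectives.

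**Our Results and Techniques.** Our main result is that submodularity, additional objectives and budgets leave the leading constant unchanged.

**Theorem 1.1.** *For all fixed $k,q,r$, there is a deterministic polynomial-time $(k/4+O(k^{4/5}))$-approximation algorithm for $k$-MOMB with $q$ monotone submodular objectives and $r$ linear budgets. The constant in the $O(\cdot)$ is absolute.*

By the hardness result above, $1/4$ cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Taking $q=1$ and $r=0$ halves the best known leading constant for submodular $k$-set packing. It also reduces the lower-order term for weighted $k$-set packing from $O(k/\log k)$ to $O(k^{4/5})$. The exponent of our running time depends on $k,q,r$, whereas the set packing algorithms of [11] have a fixed exponent.

We take three ingredients from [11]: a relaxation with local distributions over matchings, a quadratic potential, and a descent that finds a small matching which is cheap to accept. We add three more.

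1. A descent that works for *every* positive weight vector, with no preprocessing of the weights. This lets us change the weights after each step.
2. A system of prices that balances the objectives and budgets within a single run.
3. A *purge* step, which discards a region where the matchings are too costly or too redundant. If too much is purged, we obtain a cutting plane.

Theorem 1.1 is informative only for large $k$. For small $k$, we show that the guarantees of local search on squared weights survive additional linear objectives and budgets.

**Theorem 1.2.** *For all fixed $k\ge3$, $q,r$ and $\varepsilon>0$, $k$-MOMB with linear objectives has a deterministic polynomial-time $((k+1)/2+\varepsilon)$-approximation algorithm. For $k=3$ the ratio can be taken to be $1.79+\varepsilon$.*

**Organization of the paper.** Section 2 contains notation and preprocessing, and Section 3 explains the main ideas. Sections 4–6 prove Theorem 1.1, treating the relaxation, the descent and the rounding in turn. Section 7 proves Theorem 1.2.

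## 2 Preliminaries

Write $[q]=\{1,\dots,q\}$, and $v(A)=\sum_{e\in A}v_e$ for a vector $v$. For a set $P$ of edges, let $N[P]$ be the set of edges that meet an edge of $P$. Then

$$\text{every matching contained in }N[P]\text{ has at most }k|P|\text{ edges.}\tag{2.1}$$

Write $f(A\mid S)=f(A\cup S)-f(S)$. For monotone submodular $f$, this quantity is nonnegative, subadditive in $A$, and nonincreasing in $S$. We assume that $q\ge1$ and that all demands are positive.

**Reduced instances:** We first guess the edges of large value, as is standard. We then attach to each edge linear *labels* that stand in for its marginal values.

A *reduced instance* with parameter $\eta$ has $n'\le n^{q+1}$ edges of size at most $k$, with parallel edges allowed. It has monotone submodular functions $f_i$ with $f_i(\emptyset)=0$, targets $T_i\in[0,1]$, linear costs $g_j(e)\in[0,\eta]$, and labels $w^i_e\in[\eta/n,\eta]$. A *witness* is a matching $O$ such that, for all $i,j$,

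$$T_i-\eta\le w^i(O)\le2,\qquad g_j(O)\le1,\qquad w^i(A)\le f_i(A)+\eta\quad\text{for all }A\subseteq O.\tag{2.2}$$

**Lemma 2.1.** *For every fixed rational $\eta\in(0,1)$, one can construct in polynomial time a list of reduced instances with the following properties.*

*(i) If the input is feasible, some instance in the list has a witness.*

*(ii) Let $\lambda\le1$. Suppose a matching $S$ of a listed instance has $g_j(S)\le1$ and $f_i(S)\ge\lambda T_i-\xi$ for all $i,j$. Then it yields a matching of the input that respects all budgets and has value at least $(\lambda-\xi)D_i$ in objective $i$.*

*(iii) If the input objectives are linear, every matching $S$ of a listed instance has $f_i(S)\ge\min\{T_i,\,w^i(S)-\eta\}$.*

*Proof.* Let $F_i=\min\{f_i/D_i,1\}$, which is monotone submodular, and let $\eta'=\eta^2/(r+1)$. We build one instance for each matching $G$ that respects the budgets and has at most $q/\eta'$ edges.

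Put $B'_j=B_j-g_j(G)$. Delete $N[G]$, every edge with some $F_i(e\mid G)>\eta'$, and every edge with some $g_j(e)>\eta B'_j$. The new objectives are $F_i(\cdot\mid G)$, and the targets are $T_i=1-F_i(G)$. The new costs are $g_j/B'_j$, taken to be zero if $B'_j=0$.

Replace each remaining edge $e$ by parallel copies, one for each label vector in $\{\eta/n,2\eta/n,\dots,\eta\}^q$ that satisfies $w^i_e\le F_i(e\mid G)+\eta/n$ for all $i$. Objectives are evaluated on the underlying edges, and each copy keeps the costs of its edge.

For (i), let $O_0$ be a feasible matching. Starting from $G=\emptyset$, repeatedly add an edge $e\in O_0$ that has some $F_i(e\mid G)>\eta'$. This stops after at most $q/\eta'$ additions. For this $G$, edges of $O_0\setminus G$ are deleted only because of their cost, and at most $r/\eta$ of them are. So the surviving edges have value at least $T_i-r\eta'/\eta\ge T_i-\eta$.

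Order the surviving edges. For each one, choose the copy whose $i$th label is its marginal value over $G$ and its predecessors, rounded up to a positive multiple of $\eta/n$. The marginals telescope to the value of the whole set. By submodularity, their sum over any subset is at most the value of that subset. Rounding adds at most $\eta$ in total, so (2.2) holds.

For (ii), the matching $G\cup S$ respects the budgets, and $F_i(G\cup S)\ge1-T_i+\lambda T_i-\xi\ge\lambda-\xi$.

For (iii), linearity gives $F_i(S\mid G)\ge\min\{T_i,\sum_{e\in S}F_i(e\mid G)\}$. The claim follows from the restriction on labels and $|S|\le n$. ∎

From now on we work with a reduced instance.

**Round-or-cut:** Consider a polytope defined by inequalities of polynomial encoding length. Given a separation oracle, the ellipsoid method finds a point in it, or shows that it is empty, in polynomial time [10, Chapter 6]. As in [4], we replace the oracle by a procedure that either returns a violated defining inequality or produces the matching we want. In the second case we stop.

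## 3 Overview and Roadmap

The algorithm keeps a matching $S$ and a fractional vector $z$ on the edges that are still available. For weights $w$, a quadratic potential $\Phi_w(z)$ measures the value remaining in $z$. It starts at about $1/k$ times the optimum.

Accepting a matching $P$ forces us to erase $z$ on $N[P]$. Suppose this always lowers the potential by at most about $w(P)/4$. Then $S$ has about $4/k$ of the optimum by the time $z$ vanishes. This is the scheme of [11].

**Several objectives:** The potential is linear in $w$. We keep one account for each objective and let $w$ be a combination of the objectives, with high prices on the accounts that lag behind. This is the exponential pricing used for mixed packing and covering [18]. The prices change after every step, and we have no control over the resulting weights. Section 5 therefore finds a cheap matching for arbitrary weights.

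**Submodular objectives and budgets:** The labels of a matching may overstate its marginal value over $S$. We treat the overstatement as a *charge*, just like the consumption of a budget. When the descent meets a region whose local matchings carry a large expected charge, we erase the region and accept nothing.

The point is that $z$ is at most $x/\ell$, where $x$ is the solution of the relaxation and $\ell$ is large. A purge loses potential in proportion to $z$, but it exposes charge in proportion to $x$. A true solution has only a bounded total charge over disjoint regions. So either the purges lose little, or they show that $x$ violates a valid inequality.

## 4 The Relaxation

Fix $\varepsilon\le1/100$ with $1/\varepsilon$ an integer, and set

$$\ell=\varepsilon^{-4},\quad K=k+\ell,\quad m=k^{1/\varepsilon},\quad p=2q+r,\quad \theta=\frac{\varepsilon^2}{Kp},\quad \eta=\frac{\varepsilon\theta}{150K^2m}.$$

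### 4.1 Local distributions

Following [11], we have a variable $x_e$ for each edge. For each matching $P$ with $1\le|P|\le m$, we also have a probability distribution $\mu_P$ on the matchings contained in $N[P]$. The constraints are

$$\Pr_{M\sim\mu_P}[e\in M]=x_e\quad(e\in N[P]),\qquad \sum_e w^i_ex_e\ge T_i-\eta,\qquad \sum_e g_j(e)x_e\le1.\tag{4.1}$$

By (2.1), this is a linear program of polynomial size. It implies $0\le x_e\le1$ and $x(N[P])\le k|P|$.

### 4.2 Charges

For a matching $A$ and a set $S$ of edges, define

$$\operatorname{def}_i(A\mid S)=\max_{A'\subseteq A}\big(w^i(A')-f_i(A'\mid S)\big).$$

This lies in $[0,\eta|A|]$ and is nondecreasing in $S$. It is superadditive on disjoint sets $A$, because $f_i(\cdot\mid S)$ is subadditive. If $O$ is a witness and $A'\subseteq O$, then (2.2) gives $f_i(A'\mid S)\ge f_i(A')-f_i(S)\ge w^i(A')-\eta-f_i(S)$. Hence

$$\operatorname{def}_i(O\mid S)\le f_i(S)+\eta.\tag{4.2}$$

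We define $q+r$ *charges*. For $i\in[q]$ and $j\in[r]$, let

$$c_i(A\mid S)=\begin{cases}K\operatorname{def}_i(A\mid S)&\text{if }f_i(S)<4/K,\\0&\text{otherwise,}\end{cases}\qquad\quad c_{q+j}(A\mid S)=g_j(A).$$

Every charge is nonnegative and superadditive in $A$, and hence monotone in $A$. It is at most $K\eta|A|$.

### 4.3 Valid inequalities

Take a chain $S_1\subseteq\dots\subseteq S_t$, matchings $P_s$ with $1\le|P_s|\le m$, and pairwise disjoint nonempty sets $U_s\subseteq N[P_s]$. For each such choice and each $i\in[q]$, we impose

$$\sum_{s=1}^t\ \mathbb E_{M\sim\mu_{P_s}}\,c_i(M\cap U_s\mid S_s)\le5.\tag{4.3}$$

This is a linear inequality in the variables $\mu$, with polynomial encoding length.

**Lemma 4.1.** *If there is a witness, then (4.1) and all the inequalities (4.3) have a common solution.*

*Proof.* Let $x$ be the indicator vector of the witness $O$, and let $\mu_P$ be concentrated on $O\cap N[P]$. Then (4.1) holds.

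In (4.3), let $S^*$ be the last set of the chain with $f_i(S^*)<4/K$. If there is none, the sum is zero. Otherwise, monotonicity in $S$, superadditivity and (4.2) bound the sum by

$$K\sum_s\operatorname{def}_i(O\cap U_s\mid S^*)\le K\operatorname{def}_i(O\mid S^*)\le4+K\eta\le5.\qquad∎$$

## 5 Finding a Cheap Matching

Fix a solution $(x,\mu)$ of (4.1), a vector $z$ with $0\le z\le x/\ell$, and positive edge weights $w$. The edges in $L=\{e:z_e>0\}$ are called *live*. All sums below run over live edges.

### 5.1 The potential

Set $a(e,e)=\ell/x_e\ge1$. For $e\ne f$, set $a(e,f)=1$ if the two edges intersect, and $a(e,f)=0$ otherwise. Define

$$\sigma_e=\sum_f a(e,f)\,\frac{w_e+w_f}2\,z_f,\qquad W(X)=\sum_{e\in X}w_ez_e,$$

$$I(X)=\sum_{e,f\in X}a(e,f)\,\frac{w_e+w_f}2\,z_ez_f,\qquad \Phi_w(z)=2W(L)-I(L).$$

The sum in $I(X)$ is over ordered pairs, including $e=f$. All four quantities are linear in $w$.

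Changing $z_e$ by $\zeta$ changes $\Phi_w$ by

$$2\zeta(w_e-\sigma_e)-a(e,e)w_e\zeta^2.\tag{5.1}$$

To *erase* $X\subseteq L$ is to set $z$ to zero on $X$. This lowers $\Phi_w$ by

$$2W(X)-J(X),\qquad\text{where }J(X)=2\sum_{e\in X}z_e\sigma_e-I(X)\ge0.\tag{5.2}$$

Here $J(X)$ is the sum of the terms of $I(L)$ that involve an edge of $X$.

Call $z$ *balanced* if $|\sigma_e-w_e|\le\varepsilon w_e$ for every live edge $e$.

### 5.2 The descent

**Lemma 5.1.** *Suppose $L\neq\emptyset$ and $z$ is balanced. Let $c$ be a nonnegative superadditive function on matchings that can be evaluated in polynomial time on matchings of at most $km$ edges. Then in polynomial time we can find one of the following.*

*(a) A matching $P\subseteq L$ with $1\le|P|\le m$ such that, for $X=N[P]\cap L$,*

$$c(P)\le\varepsilon w(P),\qquad W(X)\le(1+2\varepsilon)w(P),$$

*and erasing $X$ lowers $\Phi_w$ by at most $(\frac14+7\varepsilon)w(P)$.*

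*(b) A matching $P$ with $1\le|P|\le m$ and a nonempty set $U\subseteq N[P]\cap L$ such that*

$$\mathbb E_{M\sim\mu_P}\,c(M\cap U)\ge\varepsilon^{-2}W(U).$$

*Proof.* Scale $w$ and $c$ by the same factor so that the largest live weight is $1$. A *candidate* is a pair $(P,U)$, where $P\subseteq L$ is a nonempty matching, $U\subseteq N[P]\cap L$, and

$$c(P)\le\varepsilon w(P),\qquad W(N[P]\setminus U)\le\varepsilon w(P).$$

Its *score* is $\Gamma(P,U)=z(U)W(U)/w(P)^2$. Since live weights are at most $1$,

$$\Gamma(P,U)\ge\big(W(U)/w(P)\big)^2.\tag{5.3}$$

We construct candidates of decreasing score until (a) or (b) occurs.

**The first candidate.** Let $e$ be a live edge of weight $1$. If $c(\{e\})>\varepsilon$, then $P=U=\{e\}$ satisfies (b), because $x_e\,c(\{e\})\ge\ell z_e\varepsilon\ge\varepsilon^{-2}z_e$.

Otherwise $P=\{e\}$ and $U=N[P]\cap L$ form a candidate. We have $(z(U)+W(U))/2\le\sigma_e\le1+\varepsilon$. By the AM–GM inequality, its score is at most $(1+\varepsilon)^2$.

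Now let $(P,U)$ be any candidate with $|P|\le m$ and score at most $(1+\varepsilon)^2$. Put $\beta=(1+10\varepsilon)/4$.

**Case 1: $I(U)\le\beta w(P)$.** Let $X=N[P]\cap L$. By (5.3) we have $W(U)\le(1+\varepsilon)w(P)$, and so $W(X)\le(1+2\varepsilon)w(P)$. Moreover,

$$I(X)\le I(U)+2\sum_{e\in X\setminus U}z_e\sigma_e\le\big(\beta+2\varepsilon(1+\varepsilon)\big)w(P).$$

By (5.2) and balance, erasing $X$ lowers $\Phi_w$ by at most $2\varepsilon W(X)+I(X)\le(\frac14+7\varepsilon)w(P)$. This is outcome (a).

**Case 2: $I(U)>\beta w(P)$.** Then $U\neq\emptyset$. If $(P,U)$ satisfies (b), we stop. So assume that

$$\mathbb E_{M\sim\mu_P}\,c(M\cap U)<\varepsilon^{-2}W(U).\tag{5.4}$$

Since $I(U)\le\sum_{e\in U}z_e\sigma_e\le(1+\varepsilon)W(U)$, we have $W(U)>w(P)/4$. Therefore

$$\Gamma(P,U)>\frac1{16},\qquad \frac{z(U)}{W(U)}=\Gamma(P,U)\Big(\frac{w(P)}{W(U)}\Big)^2<17.\tag{5.5}$$

We will find a candidate of smaller score.

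*A random part.* Draw $M\sim\mu_P$, and keep each $e\in M\cap U$ independently with probability $\ell z_e/x_e\le1$. The result is a matching $Q\subseteq U$ that contains each $e\in U$ with probability $\ell z_e$.

Say that $e$ has *level* $h\ge0$ if $(1+\varepsilon)^{-h-1}<w_e\le(1+\varepsilon)^{-h}$. Split $Q$ into nonempty *parts* by level. Since $\mathbb E\,w(Q)=\ell W(U)$, the formula

$$\mathbb E^*F(R)=\frac1{\ell W(U)}\ \mathbb E\sum_{R\text{ part of }Q}w(R)F(R)$$

defines a probability distribution on parts $R$. For each part, put

$$U_R=(N[R]\cap L)\setminus U,\qquad \nu(R)=\frac{|R|}{w(R)},$$

$$\tau(R)=\frac1{w(R)}\sum_{e\in R}\ \sum_{f\in L\setminus U}a(e,f)\,\frac{w_e+w_f}2\,z_f.$$

Write $\iota=I(U)/W(U)$. The marginals of $Q$ give

$$\mathbb E^*\nu=\frac{z(U)}{W(U)},\qquad \mathbb E^*\tau=\frac{\sum_{e\in U}z_e\sigma_e-I(U)}{W(U)}\le1+\varepsilon-\iota.\tag{5.6}$$

*The score of a part.* Let $\omega$ be the least weight in $R$. Every $f\in U_R$ meets an edge of $R$, so

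$$\tau(R)w(R)\ge\frac{\omega z(U_R)+W(U_R)}2\ge\sqrt{\omega\,z(U_R)W(U_R)}.$$

All edges of $R$ have the same level, so $1/\omega\le(1+\varepsilon)\nu(R)$. Hence

$$\Gamma(R,U_R)\le(1+\varepsilon)\,\tau(R)^2\,\nu(R).\tag{5.7}$$

*Most parts give candidates.* Call $R$ *good* if $w(R)\ge W(U)/\varepsilon$ and $c(R)\le\varepsilon w(R)$. The live edges of $N[R]\setminus U_R$ lie in $U$, so a good part gives a candidate $(R,U_R)$. A part that is not good falls into one of three groups, each of probability at most $\varepsilon$.

- Its level is at least $\varepsilon^{-2}$. Then $\nu(R)\ge2^{1/\varepsilon}$. By (5.5), (5.6) and Markov's inequality, this has probability at most $17\cdot2^{-1/\varepsilon}\le\varepsilon$.
- Its level is less than $\varepsilon^{-2}$ and $w(R)<W(U)/\varepsilon$. Such parts of $Q$ have total weight at most $\varepsilon^{-3}W(U)=\varepsilon\ell W(U)$.
- It has $c(R)>\varepsilon w(R)$. By superadditivity, such parts of $Q$ have total weight at most $c(M\cap U)/\varepsilon$. By (5.4), this is at most $\varepsilon\ell W(U)$ in expectation.

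*Choosing a part.* Condition on $R$ being good. This multiplies each expectation in (5.6) by at most $(1-3\varepsilon)^{-1}$. By Hölder's inequality, $\mathbb E[\tau^{2/3}\nu^{1/3}]\le(\mathbb E\tau)^{2/3}(\mathbb E\nu)^{1/3}$ under the conditional distribution. Together with (5.7), this shows that some good part satisfies

$$\Gamma(R,U_R)\le\frac{1+\varepsilon}{(1-3\varepsilon)^3}\,(1+\varepsilon-\iota)^2\,\frac{z(U)}{W(U)}.$$

The assumption of Case 2 says that $w(P)/W(U)<\iota/\beta$. Also, $\iota(1+\varepsilon-\iota)\le(1+\varepsilon)^2/4$. Using the identity in (5.5), we obtain

$$\frac{\Gamma(R,U_R)}{\Gamma(P,U)}\le\frac{1+\varepsilon}{(1-3\varepsilon)^3}\Big(\frac{\iota(1+\varepsilon-\iota)}{\beta}\Big)^2\le\frac{(1+\varepsilon)^5}{(1-3\varepsilon)^3(1+10\varepsilon)^2}\le\exp(-4\varepsilon).$$

For the last step, the logarithm of the preceding expression is at most $5\varepsilon+9.3\varepsilon-19\varepsilon$ when $\varepsilon\le1/100$.

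By (2.1), $|R|\le k|P|$. So we can find a candidate with this decrease by trying all matchings $R\subseteq U$, and we continue from it.

**Termination.** After $t$ moves, the matching has at most $k^t$ edges and the score is at most $(1+\varepsilon)^2\exp(-4\varepsilon t)$. By (5.5), Case 2 requires $4\varepsilon t<\ln17<3$. So we make at most $3/(4\varepsilon)+1\le1/\varepsilon$ moves. In particular every matching we visit has at most $m$ edges, and its distribution $\mu_P$ is available. ∎

## 6 Rounding with Several Objectives and Budgets

### 6.1 Algorithm

Let $(x,\mu)$ satisfy (4.1). Set $z^0_e=x_e/K$ if $x_e\ge1/n'$, and $z^0_e=0$ otherwise. For every live $e$ we have $\sum_f a(e,f)z^0_f\le(\ell+k)/K=1$. The omitted edges contribute at most $\eta$ to $\sum_e w^i_ex_e$. Therefore

$$\Phi_{w^i}(z^0)=\sum_ew^i_ez^0_e\Big(2-\sum_fa(e,f)z^0_f\Big)\ge\sum_ew^i_ez^0_e\ge\frac{T_i-2\eta}K.\tag{6.1}$$

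The algorithm maintains a matching $S$, a vector $z$, and two counters $\mathrm{Com}_j$ and $\mathrm{Pur}_j$ for each charge $j\in[q+r]$. With $\gamma=\frac14+9\varepsilon$, these determine $p$ *accounts*:

$$V_i=\gamma\,w^i(S)+\Phi_{w^i}(z)-\Phi_{w^i}(z^0)\qquad(i\in[q]),$$

$$V_{q+j}=4\varepsilon^2\,\mathrm{Pur}_j-\mathrm{Com}_j\qquad(j\in[q+r]).$$

> **Algorithm 1: Rounding**
>
> Start with $S=\emptyset$, $z=z^0$, and all counters zero. While a live edge exists, do the following.
>
> **A. Pricing.** Put $Y_s=\exp(-V_s/\theta)$, and choose rationals $y_s\in[Y_s,(1+\varepsilon/30)Y_s]$ for $s\in[p]$. Set $w=\sum_{i\in[q]}y_iw^i$ and $c=\sum_{j\in[q+r]}y_{q+j}\,c_j(\cdot\mid S)$.
>
> **B. One step.** Perform the first step that applies.
>
> - **Adjust.** If a live edge $e$ has $|\sigma_e-w_e|>\varepsilon w_e$, change $z_e$ by $x_e/(\ell K)$. Increase it if $\sigma_e<w_e$, and decrease it otherwise.
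> - **Commit.** If Lemma 5.1 gives outcome (a), add $c_j(P\mid S)$ to each $\mathrm{Com}_j$. Then add $P$ to $S$ and erase $N[P]\cap L$.
> - **Purge.** If Lemma 5.1 gives outcome (b), add $\mathbb E_{M\sim\mu_P}c_j(M\cap U\mid S)$ to each $\mathrm{Pur}_j$. Then erase $U$.
>
> Return $S$.

An edge that stops being live never becomes live again. So $S$ is a matching, and the purged sets are pairwise disjoint.

Each $z_e$ remains a nonnegative multiple of $x_e/(\ell K)$. Since $\sigma_e\ge w_e\ell z_e/x_e$, it is increased only when $z_e<x_e/\ell$. Thus $z\le x/\ell$ throughout, as Section 5 requires.

### 6.2 Analysis

Let $\Delta\in\mathbb R^p$ be the change of the accounts in one step, and let $|\Delta|$ be its coordinatewise absolute value.

**Lemma 6.1.** *Every step satisfies $\|\Delta\|_\infty\le\varepsilon\theta/30$ and $y\cdot\Delta\ge(\varepsilon/6)\,y\cdot|\Delta|$.*

*Proof.* We always have $\sum_fa(e,f)z_f\le1+k\le K$, and every erased set $X$ has $z(X)\le km$. Labels are at most $\eta$. By (5.1) and (5.2), a step therefore changes $\Phi_{w^i}$ by at most $4K^2m\eta$. It changes $w^i(S)$ by at most $m\eta$, and a counter by at most $K^2m\eta$. So $\|\Delta\|_\infty\le5K^2m\eta=\varepsilon\theta/30$.

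For the second claim, we treat the three kinds of step separately.

*Adjust.* Let $\zeta$ be the change in $z_e$, and let $d=|\sigma_e-w_e|>\varepsilon w_e$. We have $a(e,e)|\zeta|=1/K\le\varepsilon$, so (5.1) gives

$$y\cdot\Delta=|\zeta|\,(2d-w_e/K)\ge|\zeta|\,d.\tag{6.2}$$

Applying the triangle inequality to (5.1) for each $w^i$ gives

$$y\cdot|\Delta|\le|\zeta|\,(2w_e+2\sigma_e+w_e/K)\le|\zeta|\,(5w_e+2d)\le(6/\varepsilon)\,|\zeta|\,d.$$

In the other two steps $z$ is balanced. Both terms in (5.2) are nonnegative and linear in the weights. So when a set $X$ is erased, the changes $\Delta\Phi_{w^i}$ satisfy

$$\sum_{i\in[q]}y_i\,|\Delta\Phi_{w^i}|\le2W(X)+J(X)\le(4+2\varepsilon)W(X).\tag{6.3}$$

*Commit.* By Lemma 5.1(a),

$$y\cdot\Delta\ge\gamma w(P)-(\tfrac14+7\varepsilon)w(P)-c(P)\ge\varepsilon w(P).$$

By (6.3), $y\cdot|\Delta|\le\big(\gamma+(4+2\varepsilon)(1+2\varepsilon)+\varepsilon\big)w(P)\le5w(P)$.

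*Purge.* The charge accounts contribute $C=4\varepsilon^2\,\mathbb E\,c(M\cap U)$ to $y\cdot\Delta$. By Lemma 5.1(b), $C\ge4W(U)$. By (5.2), $\Phi_w$ falls by at most $2W(U)$, so $y\cdot\Delta\ge C/2$. By (6.3), $y\cdot|\Delta|\le3C$. ∎

**Lemma 6.2.** *Algorithm 1 runs in polynomial time, and every account is at least $-\varepsilon^2/K$ at all times.*

*Proof.* Let $\Psi=\sum_{s\in[p]}\exp(-V_s/\theta)$, which is initially $p$. We use $\exp(-t)\le1-t+t^2$ for $|t|\le1$, together with Lemma 6.1. In one step, $\Psi$ changes by at most

$$\frac1\theta\sum_sY_s\Big(-\Delta_s+\frac\varepsilon{30}|\Delta_s|\Big)\le\frac1\theta\Big(-y\cdot\Delta+\frac\varepsilon{15}\,y\cdot|\Delta|\Big)\le-\frac3{5\theta}\,y\cdot\Delta\le0.\tag{6.4}$$

Hence $\Psi\le p$, and $V_s\ge-\theta\ln p\ge-\varepsilon^2/K$.

Each commit or purge removes a live edge, so there are at most $n'$ of them. It follows from the definition of the accounts that each is at most $3n'$. In particular, the prices can be chosen with polynomial length.

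It remains to count the adjustments. They change only the part $\Psi'=\sum_{i\in[q]}Y_i$ of $\Psi$. In an adjustment, $|\zeta|\ge1/(n'\ell K)$ and $w_e\ge(\eta/n)\Psi'$. By (6.2) and (6.4), $\Psi'$ is multiplied by at most $1-1/\mathrm{poly}(n)$. Since $\exp(-3n'/\theta)\le\Psi'\le p$, only polynomially many adjustments can occur consecutively. ∎

**Lemma 6.3.** *Suppose $\mathrm{Pur}_i\le5$ for all $i\in[q]$ when Algorithm 1 ends. Then, for all $i,j$,*

$$g_j(S)\le1,\qquad f_i(S)\ge\frac{T_i}{\gamma K}-\frac{29\varepsilon^2}K.$$

*Proof.* The purged sets are disjoint, so $\mathrm{Pur}_{q+j}\le\sum_eg_j(e)x_e\le1$. Thus all the counters $\mathrm{Pur}_j$ are at most $5$, and Lemma 6.2 gives $\mathrm{Com}_j\le21\varepsilon^2$ for every $j\in[q+r]$. In particular, $g_j(S)=\mathrm{Com}_{q+j}\le1$.

At the end $z=0$. By Lemma 6.2 and (6.1), $\gamma w^i(S)\ge(T_i-2\eta-\varepsilon^2)/K$. Since $2\eta\le\varepsilon^2$ and $\gamma\ge1/4$,

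$$w^i(S)\ge\frac{T_i}{\gamma K}-\frac{8\varepsilon^2}K.$$

If $f_i(S)\ge4/K$, the claim holds because $T_i/\gamma\le4$. Otherwise $c_i=K\operatorname{def}_i$ throughout the run. Each commit then raised $f_i$ by at least $w^i(P)$ minus $1/K$ times the amount added to $\mathrm{Com}_i$. Summing over the commits gives $f_i(S)\ge w^i(S)-21\varepsilon^2/K$. ∎

**Theorem 1.1 (restated, with explicit constants).** *Fix $k,q,r$, and $\varepsilon\le1/100$ with $1/\varepsilon$ an integer. Then $k$-MOMB with monotone submodular objectives has a deterministic polynomial-time approximation algorithm with ratio*

$$\big(\tfrac14+10\varepsilon\big)\big(k+\varepsilon^{-4}\big).$$

*For $1/\varepsilon=\max\{100,\lceil k^{1/5}\rceil\}$, this is $k/4+O(k^{4/5})$.*

*Proof.* For each reduced instance from Lemma 2.1, run the ellipsoid method on the polytope defined by (4.1) and (4.3).

Given a query point, first check the explicit constraints of Section 4.1, and return a violated one if there is any. Otherwise run Algorithm 1. For $i\in[q]$, the final value of $\mathrm{Pur}_i$ is the left side of an inequality (4.3), namely the one given by the sequence of purges. If some such value exceeds $5$, return that inequality.

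If none does, Lemmas 6.3 and 2.1(ii) give a matching of the input that respects all budgets. The fraction of each demand that it achieves is at least

$$\frac1K\Big(\frac1\gamma-29\varepsilon^2\Big)\ge\frac1{(\gamma+\varepsilon)K},$$

since $1/\gamma-1/(\gamma+\varepsilon)\ge8\varepsilon\ge29\varepsilon^2$. We output this matching.

If every polytope is found to be empty, Lemmas 4.1 and 2.1(i) show that the input is infeasible. ∎

## 7 Linear Objectives and Small k

Call a pair $(\alpha,b)$ *admissible* for $k$ if the following holds for every hypergraph with edges of size at most $k$ and all positive weights $w$. Suppose $M$ is a matching, and no matching $P$ of at most $b$ edges satisfies

$$\sum_{e\in P}w_e^2>\sum_{e\in M\cap N[P]}w_e^2.\tag{7.1}$$

Then $\alpha\,w(M)\ge w(O)$ for every matching $O$.

Berman [3] proved that $((k+1)/2,\,k)$ is admissible. The ratio $1.786$ of Thiery and Ward [16] uses exchanges of $2k^2(k-1)+k$ edges, and shows that $(1.79,\,39)$ is admissible for $k=3$.

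### 7.1 Meeting quotas

We first treat quotas on classes of edges, which is the kind of constraint that arises in [2]. We run local search on a concave function of the class counts. At a local optimum, we apply admissibility to the square roots of its slopes.

Fix an admissible pair with $\alpha>1$ rational, and a constant $\delta\in(0,1)$ with $1/\delta$ an integer. Put $\lambda=\alpha^{-1}(1+\delta)^{-(k+2)b}$.

**Lemma 7.1.** *Let the $n'$ edges be partitioned into classes $E_1,\dots,E_t$, and let integers $n_1^*,\dots,n_t^*\ge0$ be given. Suppose some matching has at least $n^*_s$ edges in $E_s$ for each $s$. Then in polynomial time we can find a matching $S$ with*

$$\lambda n^*_s-\frac{6(1+\ln s)}\delta\le|S\cap E_s|\le\lambda n^*_s\qquad\text{for all }s.$$

*Proof.* Let $m_s=\lfloor\lambda n^*_s\rfloor$. Let $v_s(j)$ be the number $s^{-4}(1+\delta)^{m_s-j}$, clipped to the interval $[(n')^{-2},1]$. It is nonincreasing in $j$, and consecutive values differ by a factor of at most $1+\delta$. For a matching $M$, define

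$$H(M)=\sum_{s=1}^t\ \sum_{j=1}^{|M\cap E_s|}v_s(j).$$

Start with $M=\emptyset$. An exchange replaces $M$ by $(M\setminus N[P])\cup P$, where $P$ is a matching of at most $b$ edges. Apply exchanges as long as one raises $H$ by at least $\delta(1+\delta)^{-b-1}(n')^{-2}$. Since $H\le n'$, this ends in polynomial time.

For the final $M$, put $n_s=|M\cap E_s|$ and $v_s=v_s(n_s)$. For $e\in E_s$, define

$$w_e^2=\begin{cases}(1+\delta)^{kb}\,v_s&\text{if }e\in M,\\(1+\delta)^{-b-1}\,v_s&\text{if }e\notin M.\end{cases}$$

Suppose $P$ satisfies (7.1). Edges of $P\cap M$ cancel, so we may assume that $P\cap M=\emptyset$. The exchange removes at most $kb$ edges, and removing $e$ lowers $H$ by at most $w_e^2$. It then adds at most $b$ edges, and adding $e$ raises $H$ by at least $(1+\delta)w_e^2$. The net gain exceeds $\delta\sum_{e\in P}w_e^2$, which contradicts the stopping rule.

So admissibility applies. It gives $\sum_s\sqrt{v_s}\,n_s\ge\lambda\sum_s\sqrt{v_s}\,n^*_s$, and hence

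$$\sum_s\sqrt{v_s}\,(m_s-n_s)\le0.\tag{7.2}$$

A class with surplus $u=n_s-m_s>0$ has

$$\sqrt{v_s}\,u\le s^{-2}\,u\,(1+\delta)^{-u/2}+\frac u{n'}\le\frac2{\delta s^2}+\frac{n_s}{n'}.$$

These bounds sum to at most $5/\delta$. By (7.2), a class with deficit $u=m_s-n_s>0$ therefore has $\sqrt{v_s}\,u\le5/\delta$. If $v_s=1$, then $u\le5/\delta$. If $v_s<1$, then $(1+\delta)^u<s^4$, and so $u\le6(\ln s)/\delta$.

Finally, discard edges until each class $s$ has at most $m_s$ of them. Since $m_s>\lambda n^*_s-1$, both bounds follow. ∎

### 7.2 From quotas to linear functions

**Theorem 1.2 (restated, in general form).** *Let $(\alpha,b)$ be admissible for $k$, with $\alpha>1$ rational. For all fixed $q,r$ and $\varepsilon>0$, $k$-MOMB with linear objectives has a deterministic polynomial-time $(\alpha+\varepsilon)$-approximation algorithm.*

*Proof.* We choose $\delta$ sufficiently small, and then $\eta\le\delta$ sufficiently small in terms of $\delta,q,r$. Consider a reduced instance with a witness $O$.

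*Classes.* Give each edge the vector $\mathbf a(e)=(w^1_e,\dots,w^q_e,g_1(e),\dots,g_r(e))$. Its *scale* is the least number $\rho=\eta2^{-h}$, with $h\ge0$ an integer, such that $\rho\ge\|\mathbf a(e)\|_\infty$. Labels are at least $\eta/n$, so $h\le\log_2n$.

Put two edges in the same class if they have the same scale $\rho$ and their vectors agree after rounding down to multiples of $\delta\rho$. There are at most $C=(1+1/\delta)^{q+r}$ classes per scale, and hence $t=O(\log n)$ classes. Number them by decreasing scale. Let $\rho_s$ be the scale of class $s$, and let $o_s=|O\cap E_s|$. By (2.2),

$$\sum_s\rho_so_s\le Z:=2(2q+r).$$

*Guessing the quotas.* Guess the integers $u_s=\lfloor t\rho_so_s/\delta\rfloor$. Their sum is at most $Zt/\delta$, so there are at most $2^{t+Zt/\delta}=n^{O(1)}$ possibilities. Put $n^*_s=\lceil u_s\delta/(t\rho_s)\rceil$. For the correct guess, $n^*_s\le o_s$ and $\rho_s(o_s-n^*_s)\le\delta/t$.

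*The resulting matching.* Lemma 7.1 gives a matching $S$ with $|S\cap E_s|\le\lambda o_s$ and

$$\sum_s\rho_s\big(\lambda o_s-|S\cap E_s|\big)\le\delta+\sum_{h\ge0}C\eta2^{-h}\,\frac{6\big(1+\ln(C(h+1))\big)}\delta\le2\delta,$$

provided $\eta$ is small enough. Rounding the vectors down lowers each coordinate of $\mathbf a(S)$ and of $\lambda\mathbf a(O)$ by an amount in $[0,\delta Z]$. Therefore

$$\|\mathbf a(S)-\lambda\mathbf a(O)\|_\infty\le(Z+2)\delta.$$

As $\lambda\le1/\alpha<1$, this gives $g_j(S)\le1$ for small $\delta$. By (2.2) and Lemma 2.1(iii), it also gives $f_i(S)\ge\lambda T_i-(Z+4)\delta$.

By Lemma 2.1(ii), we achieve a fraction $\lambda-(Z+4)\delta$ of every demand. This tends to $1/\alpha$ as $\delta\to0$. We try all reduced instances and all guesses, and report infeasibility if none produces a matching with the required guarantee. ∎

## 8 Conclusion

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best approximation ratio for $k$-MOMB is $(\frac14+o(1))k$ as $k$ grows, for any constant number of monotone submodular objectives and linear budgets.

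The algorithm of [11] for one linear objective also covers the intersection of $k$ matroids. Our proof relies on conflicts being pairwise, and we do not know whether Theorem 1.1 extends to that setting. For small $k$, it is open whether several objectives are strictly harder than one. Finally, we have proved the matching theorem proposed in [2], but we have not derived a new vector bin packing ratio from it.
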